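# A short proof of the trace-class property for the robit data augmentation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robit regression is a binary regression model whose link is the quantile function of a Student's $t$-distribution with $\nu$ degrees of freedom. Under a normal prior, its posterior is commonly explored with a Data Augmentation (DA) Markov chain. Mukherjee, Khare and Chakraborty proved that for $\nu>2$ this chain is trace class, whatever the sample size, number of predictors, design matrix and prior parameters. We give a half-page proof of their theorem, valid for all $\nu>0$. One chi-square variable, whose law does not depend on the current state, controls the normal update of the regression coefficients. This makes the transition density decay exponentially along the diagonal. The proof needs no tail estimate for the $t$-distribution, no Gaussian integration, and no distinction between low and high dimensions.

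**MSC subject classifications:** Primary 60J05; secondary 60J22.

**Keywords:** Markov chain Monte Carlo, data augmentation, robust binary regression, trace class, geometric ergodicity.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be binary responses, and let $X$ be the $n\times p$ matrix whose rows are the predictors $\mathbf x_1^T,\dots,\mathbf x_n^T$. A logistic or probit fit to such data can be distorted by a few outlying observations. The robit model [8] limits their influence by using the CDF $F_\nu$ of the Student's $t$-distribution with $\nu>0$ degrees of freedom. In its Bayesian version [1, 11], the responses are independent given $\boldsymbol\beta\in\mathbb R^p$, and

$$
P(Y_i=1\mid\boldsymbol\beta)=F_\nu(\mathbf x_i^T\boldsymbol\beta),\qquad \boldsymbol\beta\sim\mathcal N_p(\boldsymbol\beta_a,\Sigma_a^{-1}),
$$

where $\Sigma_a$ is positive definite. We fix the observed responses $\mathbf y\in\{0,1\}^n$.

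The posterior $\pi(\boldsymbol\beta\mid\mathbf y)$ is hard to sample directly. However, writing the $t$-distribution as a gamma mixture of normals exhibits it as a marginal of

$$
\pi(\boldsymbol\beta,\mathbf z,\boldsymbol\lambda\mid\mathbf y)\ \propto\ e^{-\frac12(\boldsymbol\beta-\boldsymbol\beta_a)^T\Sigma_a(\boldsymbol\beta-\boldsymbol\beta_a)}\prod_{i=1}^n\lambda_i^{\frac{\nu-1}{2}}\,e^{-\frac{\lambda_i}{2}\{\nu+(z_i-\mathbf x_i^T\boldsymbol\beta)^2\}}. \tag{1.1}
$$

Here $\lambda_i>0$, while $z_i>0$ if $y_i=1$ and $z_i\le0$ if $y_i=0$. Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and

$$
Q=X^T\Lambda X+\Sigma_a,\qquad \boldsymbol\mu=Q^{-1}(X^T\Lambda\mathbf z+\Sigma_a\boldsymbol\beta_a). \tag{1.2}
$$

The DA chain of Roy [11] alternates between the conditional distributions of $(\mathbf z,\boldsymbol\lambda)$ and of $\boldsymbol\beta$ under (1.1). Gamma distributions are parametrized by shape and rate.

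> **Algorithm 1. One iteration of the robit DA chain from the state $\boldsymbol\beta$.**
>
> 1. Independently for $1\le i\le n$, sample $z_i$ from the $t_\nu$ distribution with location $\mathbf x_i^T\boldsymbol\beta$ and scale $1$, truncated to the half-line determined by $y_i$. Then sample
> $$\lambda_i\sim\operatorname{Gamma}\Big(\frac{\nu+1}{2},\ \frac{\nu+(z_i-\mathbf x_i^T\boldsymbol\beta)^2}{2}\Big).$$
> 2. Sample the next state from $\mathcal N_p(\boldsymbol\mu,Q^{-1})$.

Standard errors for averages along this chain rest on a central limit theorem, which is usually obtained from geometric ergodicity. Roy [11] proved geometric ergodicity by drift and minorization. His result requires $X$ to have full column rank, $\Sigma_a$ to be proportional to $X^TX$, and $n$ to satisfy an upper bound. For the probit chain with a normal prior, Chakraborty and Khare [3] proved geometric ergodicity for all designs. They also proved the stronger *trace-class* property under conditions on $X$ and $\Sigma_a$. This property says that the Markov operator is compact with summable eigenvalues. It permits spectral comparison with sandwich algorithms [6] and estimation of the spectral gap [10].

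Mukherjee, Khare and Chakraborty [9] then showed that the robit chain is trace class whenever $\nu>2$, with no condition on the data or the prior parameters. See [12, Section 4.3] for a discussion. More recently, Hamura [5] obtained trace-class results for Student-$t$ linear regression, where the continuous responses are observed.

To our knowledge, the argument in [9] is the only earlier proof for the robit chain. In the arXiv version it takes eight steps. After two reparametrizations, it bounds the $\mathbf z$-integral by a Gaussian integral. It controls the normalizing constants of the truncated $t$-distributions by a Mills ratio inequality, which is where $\nu>2$ is used. It then diagonalizes the resulting quadratic form, separately for $n\ge p$ and $n<p$, and estimates normal and gamma moments.

We follow [9] in proving that the diagonal of the transition density is integrable, but *we never use the distribution of $\mathbf z$*. Whatever $\boldsymbol\beta$ and $\mathbf z$ may be, the sum $\sum_i\lambda_i\{\nu+(z_i-\mathbf x_i^T\boldsymbol\beta)^2\}$ has the same chi-square law. This sum controls both $Q$ and the weighted residuals, and the triangle inequality then gives the required bound. That Student-$t$ weights keep weighted residuals under control is the classical reason for the robustness of these models [7, 8]. Our contribution is to turn this fact into a pointwise bound on the transition density.

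Section 2 contains the theorem and its proof. Appendix A proves, for completeness, the standard facts about DA operators that we quote. Numerical illustrations of the chain can be found in [9].

## 2. Trace-class property for the robit DA chain

Let $E_{\boldsymbol\beta}$ denote expectation over the draw of $(\mathbf z,\boldsymbol\lambda)$ in Algorithm 1. The transition density of the chain is

$$
k(\boldsymbol\beta,\boldsymbol\beta')=(2\pi)^{-p/2}\,E_{\boldsymbol\beta}\Big[\sqrt{\det Q}\ e^{-\frac12(\boldsymbol\beta'-\boldsymbol\mu)^TQ(\boldsymbol\beta'-\boldsymbol\mu)}\Big]. \tag{2.1}
$$

Write $K$ for the associated Markov operator on $L_0^2(\pi(\cdot\mid\mathbf y))$, the space of functions with posterior mean zero and finite posterior variance. As for any DA chain, $K$ is positive and self-adjoint, and it is trace class provided that

$$
I:=\int_{\mathbb R^p}k(\boldsymbol\beta,\boldsymbol\beta)\,d\boldsymbol\beta<\infty. \tag{2.2}
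$$

See [10, Theorem 2] or Lemma A.1(a) below. We use $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

**Theorem 1.** *Let $\nu>0$. For every $n$, $p$, $\mathbf y$, $X$, $\boldsymbol\beta_a$ and positive definite $\Sigma_a$, there are constants $M<\infty$ and $\varepsilon>0$ such that*

$$
k(\boldsymbol\beta,\boldsymbol\beta)\le M e^{-\varepsilon\|\Sigma_a(\boldsymbol\beta-\boldsymbol\beta_a)\|}\qquad\text{for all }\boldsymbol\beta\in\mathbb R^p. \tag{2.3}
$$

*Consequently, $K$ is trace class.*

*Proof.* Fix $\boldsymbol\beta$, draw $(\mathbf z,\boldsymbol\lambda)$ as in Algorithm 1, and let $\mathbf u=\mathbf z-X\boldsymbol\beta$.

**Step I: A chi-square bound for the latent variables.** Given $\mathbf z$, the variables $\lambda_i(\nu+u_i^2)$ are independent $\operatorname{Gamma}(\frac{\nu+1}{2},\frac12)$. Hence, for every $\boldsymbol\beta$,

$$
G:=\sum_{i=1}^n\lambda_i(\nu+u_i^2)\ \sim\ \chi^2_{n(\nu+1)}.
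$$

Set $c=1+\max_i\|\mathbf x_i\|^2/\nu$ and $T=\|\Sigma_a\|+cG$. Since $\|\mathbf x_i\|^2+u_i^2\le c(\nu+u_i^2)$, we have

$$
\|Q\|\le\|\Sigma_a\|+\sum_{i=1}^n\lambda_i\|\mathbf x_i\|^2\le T,
\qquad
\|X^T\Lambda\mathbf u\|\le\sum_{i=1}^n\lambda_i\,\frac{\|\mathbf x_i\|^2+u_i^2}{2}\le\frac T2. \tag{2.4}
$$

**Step II: A lower bound for the quadratic form.** Let $r=\|Q^{1/2}(\boldsymbol\beta-\boldsymbol\mu)\|$. The definitions in (1.2) give

$$
\Sigma_a(\boldsymbol\beta-\boldsymbol\beta_a)=Q(\boldsymbol\beta-\boldsymbol\mu)+X^T\Lambda\mathbf u .
$$

By the triangle inequality and (2.4),

$$
\|\Sigma_a(\boldsymbol\beta-\boldsymbol\beta_a)\|\ \le\ \sqrt T\,r+\frac T2\ \le\ \frac{r^2}{2}+T. \tag{2.5}
$$

**Step III: An integrable bound for the diagonal.** Take $\varepsilon=1/(4c)<1$. Using (2.1), then $\det Q\le T^p$, and then (2.5), we obtain

$$
k(\boldsymbol\beta,\boldsymbol\beta)
\le E_{\boldsymbol\beta}\big[\sqrt{\det Q}\,e^{-r^2/2}\big]
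\le E_{\boldsymbol\beta}\big[T^{p/2}e^{-\varepsilon r^2/2}\big]
\le E_{\boldsymbol\beta}\big[T^{p/2}e^{\varepsilon T}\big]\,e^{-\varepsilon\|\Sigma_a(\boldsymbol\beta-\boldsymbol\beta_a)\|}.
$$

By Step I, $M:=E_{\boldsymbol\beta}[T^{p/2}e^{\varepsilon T}]$ does not depend on $\boldsymbol\beta$. It is finite because $\varepsilon T=\varepsilon\|\Sigma_a\|+G/4$, while the density of $G$ is proportional to $g^{n(\nu+1)/2-1}e^{-g/2}$. This proves (2.3). Since $\Sigma_a$ is invertible, the right side of (2.3) is integrable over $\mathbb R^p$, and (2.2) follows. $\square$

The case $\nu>2$ of the trace-class assertion is Theorem 1 of [9]. Combining (2.3) with Lemma A.1(b) also recovers their Corollary 1, now including the Cauchy link $\nu=1$.

**Corollary 1.** *In the setting of Theorem 1, the robit DA chain is geometrically ergodic.*

## Appendix A. A Hilbert–Schmidt criterion for DA operators

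The following lemma is standard; see [2, 6, 10] for the factorization on which it rests. Its proof uses nothing about the robit model except that (1.1) is strictly positive on a product set. We abbreviate $w=(\mathbf z,\boldsymbol\lambda)$ and suppress $\mathbf y$. Thus $\pi(\boldsymbol\beta,w)$ is the density (1.1), with marginals $\pi(\boldsymbol\beta)$ and $\pi(w)$. Let $\Pi$ be the posterior law of $\boldsymbol\beta$, and let $\{\boldsymbol\beta^{(m)}\}_{m\ge0}$ be the DA chain.

**Lemma A.1.** *Suppose that $I<\infty$.*

*(a) The operator $K$ is positive, self-adjoint and trace class, with trace $I-1$.*

*(b) We have $\rho:=\|K\|<1$, and for every $\boldsymbol\beta$, every Borel set $B$ and every $m\ge1$,*

$$
\big|P(\boldsymbol\beta^{(m)}\in B\mid\boldsymbol\beta^{(0)}=\boldsymbol\beta)-\Pi(B)\big|\le\sqrt{\frac{k(\boldsymbol\beta,\boldsymbol\beta)}{\pi(\boldsymbol\beta)}}\ \rho^{\,m-1}.
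$$

*Proof.* (a) Define $(Af)(w)=E[f(\boldsymbol\beta)\mid w]$. This is a contraction between the $L^2$ spaces of the two marginals, with adjoint $(A^*g)(\boldsymbol\beta)=E[g(w)\mid\boldsymbol\beta]$. The Markov operator on $L^2(\Pi)$ is $A^*A$, so it is positive and self-adjoint.

With respect to the marginals, $A$ has kernel $h(\boldsymbol\beta,w)=\pi(\boldsymbol\beta,w)/\{\pi(\boldsymbol\beta)\pi(w)\}$, and

$$
\int h(\boldsymbol\beta,w)^2\,\pi(w)\,dw=\frac{1}{\pi(\boldsymbol\beta)}\int\pi(\boldsymbol\beta\mid w)\,\pi(w\mid\boldsymbol\beta)\,dw=\frac{k(\boldsymbol\beta,\boldsymbol\beta)}{\pi(\boldsymbol\beta)}. \tag{A.1}
$$

Integrating against $\pi(\boldsymbol\beta)$ shows that $h$ has squared $L^2$ norm $I$. An operator with a square-integrable kernel is Hilbert–Schmidt, and its Hilbert–Schmidt norm is the $L^2$ norm of the kernel [4]. Therefore $A^*A$ is trace class with trace $I$. It fixes the constants, and $K$ is its restriction to their orthogonal complement.

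(b) Since $A$ is a contraction, $\rho\le1$. Suppose that $\rho=1$. As $K$ is compact and positive, some nonzero $f\in L_0^2(\Pi)$ satisfies $Kf=f$. Then

$$
E\big[\{f(\boldsymbol\beta)-(Af)(w)\}^2\big]=\|f\|_2^2-\|Af\|_2^2=0 .
$$

The joint density is positive on a product set, so Fubini's theorem makes $f$ almost everywhere constant. Since $f$ has mean zero, this is a contradiction.

Now take $f=1_B-\Pi(B)$, so that $\|f\|_2\le1$. The quantity to be bounded is

$$
\Big|\int h(\boldsymbol\beta,w)\,(AK^{m-1}f)(w)\,\pi(w)\,dw\Big|.
$$

The claim follows from the Cauchy–Schwarz inequality, (A.1), and $\|AK^{m-1}f\|_2\le\rho^{m-1}$. $\square$
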